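\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Cu}{\overline{C}}
\newcommand{\Cl}{\underline{C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\title{\bf One Dimension Too Many: Spectral Learning of Discrete Hidden Markov Models Can Collapse in Logarithmic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral learning of hidden Markov models (SHMM) is a fast alternative to the Baum--Welch algorithm. Its standard guarantees assume that the projection dimension $d$ equals the rank $S$ of the bigram matrix, which is seldom known. We determine what happens when $d>S$, for every stationary, full-rank, discrete-output HMM with positive entries, trained on $N$ independent triples. We show that (1) at a fixed horizon the estimated likelihoods remain $\sqrt N$-consistent, but from horizon three onward their joint limit law is heavy-tailed; (2) longer horizons are governed by one random exponent $\kappa$, determined by the training noise: if $\kappa<0$ the forecast error is $O_p(N^{-1/2})$ at all times, whereas if $\kappa>0$ the forecast collapses at time $(1+o(1))(\log N)/(2\kappa)$ and its error is bounded away from zero in probability thereafter; and (3) a vanishing ridge penalty $\rho_N$ restores consistency of the Hsu--Kakade--Zhang forecasts at all horizons exactly when $N\rho_N\to\infty$. The exponent has a positive density on the whole line. A single superfluous dimension therefore makes the forecasts inconsistent at every horizon that is not $o(\log N)$.
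\end{abstract}

\section{Introduction}

The spectral algorithm of \citet{hkz} learns a hidden Markov model (HMM) from moments of order at most three, with no iterative optimization. When the number of states is known, it estimates the law of sequences of length $o(\sqrt N)$ consistently. Under a positivity condition, its one-step forecasts are accurate at all times. \citet{marodu} added a central limit theorem for the estimated likelihood at a fixed horizon. They also reported severe instability in simulations, particularly at low signal-to-noise ratio, and attributed it to errors propagating through the forecast recursion.

These guarantees rest on an invertibility condition: the bigram matrix, projected to $d$ dimensions, must be nonsingular. The condition fails for every projection once $d$ exceeds the number of states $S$. In practice $d$ is guessed or tuned, and a generous guess looks safe, since the larger model contains the truth.

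We show that it is not safe, and we find the rate at which errors propagate. The $d-S$ superfluous dimensions carry their own operators. These are ratios of sampling errors, so they do not shrink as $N$ grows. The superfluous coordinates start at size $N^{-1/2}$ and are amplified, relative to the true ones, at a random exponential rate $\kappa$. If $\kappa<0$ they remain harmless. If $\kappa>0$ they take over after about $(\log N)/(2\kappa)$ steps. More data postpones the collapse, but its probability does not tend to zero. When two states are fitted to a fair coin, the limiting probability is $2-\sqrt2\approx0.59$.

Other analyses of spectral learning assume that the rank is known, or select it using a lower bound on the nonzero singular values \citep{siddiqi,fanizza}. \citet{kulesza} showed that too \emph{small} a dimension can cause large errors, and \citet{zhao} studied the fragility of the method empirically. We know of no previous limit theory for $d>S$. At a fixed horizon, the ratio limits below are analogous to those of unidentified and weakly identified instrumental variable regressions \citep{phillips,staiger}. Spurious modes created by noise are also familiar in Pad\'e approximation \citep{gilewicz}. Here the spurious operators form a random matrix product driven by the test data. Lyapunov exponents were applied to filter stability by \citet{atar}, and our Lemmas \ref{lem:dom} and \ref{lem:anti} adapt arguments of \citet{fk} and \citet{furstenberg}.

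The remainder of this section sets out the model and the estimators. Section \ref{sec:theory} develops the limit theory, with the main result in Theorem \ref{thm:main}. Section \ref{sec:ridge} treats regularization, and Section \ref{sec:disc} discusses scope. The lemmas are proved in the supplemental materials.

\subsection{The hidden Markov model}

The hidden chain has $S$ states, column-stochastic transition matrix $\bT$ and stationary law $\pi$. Outputs lie in $\{1,\dots,n\}$, and the columns of the $n\times S$ matrix $M$ are the emission distributions. Write $e_x$ for the coordinate vectors of $\R^n$, and put $A_x=\bT\diag(M^\top e_x)$. For any family of matrices $Q_x$, let $Q_{s:t}=Q_{x_t}\cdots Q_{x_s}$. In the observable operator form of \citet{jaeger}, the likelihood, the belief state and the true forecast are
\[
P_t=\Pr(x_{1:t})=\one^\top A_{1:t}\pi,\qquad b_t=A_{1:t}\pi/P_t,\qquad p_t=Mb_t .
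\]
Let $K_x(i,j)=\Pr(x_3=i,x_2=x,x_1=j)$ and $K(m)=\sum_xm(x)K_x$. The bigram matrix $\Sigma$ has rows $\one^\top K_x$, and $\mu^\top=\one^\top\Sigma$. With $R=\bT\diag(\pi)$,
\begin{equation}\label{eq:pop}
\mu=M\pi,\qquad \Sigma=MRM^\top,\qquad K(m)=M\bT\diag(M^\top m)RM^\top .
\end{equation}

\subsection{Spectral learning of HMM}

Let $\hat K,\hat\Sigma,\hat\mu$ be the empirical versions of these moments. Let $\hat U$ hold the first $d$ left singular vectors of $\hat\Sigma$. We study two estimators of the form
\begin{gather*}
\hat C_x=\hat U^\top\hat K(\hat m_x)\hat W(\hat U^\top\hat\Sigma\hat W)^{-1},\\
\hat c_1=\hat U^\top\hat\mu,\qquad \hat c_\infty^\top=\hat\mu^\top\hat W(\hat U^\top\hat\Sigma\hat W)^{-1}.
\end{gather*}
\begin{itemize}
\item The \emph{HKZ estimator} \citep{hkz} takes for $\hat W$ the first $d$ right singular vectors, and $\hat m_x=e_x$.
\item The \emph{reduced estimator} \citep{foster,marodu} takes $\hat W=\hat U$ and $\hat m_x=\hat U\hat U^\top e_x$.
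\end{itemize}
They coincide when $d=n$. The unnormalized state is $v_t=\hat C_{1:t}\hat c_1$, and the estimated likelihood is $\hat P_t=\hat c_\infty^\top v_t$. Two forecasts are in use:
\begin{equation}\label{eq:forecasts}
\hat p_t=\frac{\hat Uv_t}{\hat c_\infty^\top v_t}
\qquad\text{and}\qquad
\hat p_t(x)=\frac{\hat c_\infty^\top\hat C_xv_t}{\sum_{x'}\hat c_\infty^\top\hat C_{x'}v_t}.
\end{equation}
The first is that of \citet{marodu} and the second that of \citet{hkz}. We put $\err_t=\|\hat p_t-p_t\|$, with $\err_t=\infty$ if the denominator vanishes. Unless stated otherwise, results apply to either estimator and either forecast. Norms are Euclidean or operator norms, and $c,C$ are positive constants that may change from line to line.

\section{Theoretical Properties of Overspecified SHMM}\label{sec:theory}

\subsection{Assumptions}

The model and $d$ are fixed while $N\to\infty$. We assume:
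\begin{itemize}
\item \emph{Positivity.} The chain is stationary, and all entries of $\bT$ and $M$ are at least some $\alpha>0$.
\item \emph{Full rank.} $\bT$ and $M$ have rank $S$.
\item \emph{Sampling.} The moments come from $N$ independent triples, and the test sequence $x_1,x_2,\dots$ is independent of them.
\item \emph{Overspecification.} $S<d\le n$. We write $r=d-S$.
\end{itemize}
With $d=S$, the first three assumptions give the time-uniform guarantee of \citet[Theorem 7]{hkz}. The failures below are therefore caused by the fourth. Note that all entries of $b_t$ and $p_t$ are at least $\alpha$.

\subsection{Asymptotic framework}

Put $\eps=N^{-1/2}$ and $G^N=\sqrt N(\hat K-K)$. Since $K$ is positive, $G^N$ converges in law to a Gaussian array $G$ that is nondegenerate on the hyperplane $\mathcal G$ of arrays with total zero. By Skorokhod's theorem we may assume that $G^N\to G$ almost surely. A statement made \emph{for almost every $G$} will hold for Lebesgue-almost every $G\in\mathcal G$ and every sequence $G^N\to G$. In such a statement, probabilities refer to the test sequence and constants may depend on $G$.

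Define $G(m)$ and $G_\Sigma$ from $G$ in the way that $K(m)$ and $\Sigma$ are defined from $K$. Let $M^+=(M^\top M)^{-1}M^\top$, $\Pi_0=MM^+$ and
\[
G_\perp=(I-\Pi_0)G_\Sigma(I-\Pi_0).
\]
Let $U$ hold the first $r$ left singular vectors of $G_\perp$, and put $\Pi=\Pi_0+UU^\top$. For the HKZ estimator, $W$ holds the first $r$ right singular vectors and $m_x=e_x$. For the reduced estimator, $W=U$ and $m_x=\Pi e_x$. The \emph{spurious operators} are the $r\times r$ matrices
\[
\Gamma_x=U^\top G(m_x)W\,\Theta^{-1},\qquad\text{where }\Theta=U^\top G_\Sigma W .
\]
Write $\lambda(Q)=\lim_t t^{-1}\E\log\|Q_{1:t}\|$ for the top Lyapunov exponent of a family $Q_x$ along the test sequence. Since $P_t$ is comparable to $\|A_{1:t}\|$, we have $\lambda(A)=-H$, where $H$ is the entropy rate of the outputs. The exponent that governs error propagation is
\begin{equation}\label{eq:kappa}
\kappa=\kappa(G)=\lambda(\Gamma)+H .
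\end{equation}

The first lemma separates the true coordinates from the superfluous ones.

\begin{lemma}\label{lem:form}
For almost every $G$, after a change of basis,
\[
\hat C_x=\begin{pmatrix}A_x+\eps E_x^N&F_x^N\\ \eps D_x^N&\Gamma_x^N\end{pmatrix},\qquad
\hat c_1=\begin{pmatrix}\pi+\eps f^N\\ \eps z_0^N\end{pmatrix},\qquad
\hat c_\infty^\top=(\one^\top+\eps g^N,\ \ell^N).
\]
Every quantity with a superscript $N$ converges. The limits are $\Gamma_x$ and
\begin{align*}
F_x&=\big(M^+G(m_x)-A_xM^+G_\Sigma\big)W\Theta^{-1},& \ell&=\one^\top G_\perp W\Theta^{-1},\\
E_x&=M^+G(m_x)M^{+\top}R^{-1}+\cdots,& D_x&=U^\top G(m_x)M^{+\top}R^{-1}+\cdots,
\end{align*}
where the omitted terms and the limits $f,z_0,g$ depend on $G_\Sigma$ only. If $\one\in\range\Pi$, then
\begin{equation}\label{eq:constraint}
\ell=\one^\top U,\qquad \one^\top F_x+\ell\Gamma_x=e_x^\top U\quad\text{for all }x.
\end{equation}
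Each forecast is proportional to $[\,M+O(\eps),\ \Omega+o(1)\,]\,v_t$. For the first forecast $\Omega=U$, and for the second $\Omega$ has rows $\one^\top F_x+\ell\Gamma_x$.
\end{lemma}

Writing $v_t=(a_t,\eps z_t)$, the recursion becomes
\begin{equation}\label{eq:rec}
a_t=A_{x_t}a_{t-1}+\eps\big(E^N_{x_t}a_{t-1}+F^N_{x_t}z_{t-1}\big),\qquad
z_t=\Gamma^N_{x_t}z_{t-1}+D^N_{x_t}a_{t-1}.
\end{equation}
It has two different limits, one in the coordinates $(a,\eps z)$ and one in the coordinates $(a,z)$:
\[
\Cu_x=\begin{pmatrix}A_x&F_x\\0&\Gamma_x\end{pmatrix},\qquad
\Cl_x=\begin{pmatrix}A_x&0\\D_x&\Gamma_x\end{pmatrix}.
\]
The next lemma says that neither limit decouples. An invariant subspace of a family is one preserved by all its members, and it is nontrivial if it is neither zero nor the whole space.

\begin{lemma}\label{lem:generic}
The law of $\kappa$ has a positive density on $\R$. For almost every $G$:
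\begin{enumerate}
\item[(a)] Every $\Gamma_x$ is invertible. For every nontrivial subspace $Z\subset\R^r$ and every $j$, the subspace $\Gamma_{1:2j}^{-1}Z$ takes more than $j$ values as $x_{1:2j}$ varies.
\item[(b)] The only nontrivial invariant subspace of $\Cu$ is $\R^S\times0$, and the only one of $\Cl$ is $0\times\R^r$.
\item[(c)] The matrix $[M,\Omega]$ has rank $d$.
\end{enumerate}
\end{lemma}

We begin with the counterpart of the central limit theorem of \citet{marodu}. Put $\nu=1$ for the reduced estimator and $\nu=(n-d+1)^2$ for the HKZ estimator.

\begin{theorem}\label{thm:fixed}
Fix $t$. Jointly over all sequences $x_{1:t}$,
\[
\sqrt N(\hat P_t-P_t)\xrightarrow{d}L(x_{1:t})=gA_{1:t}\pi+(\one^\top,\ell)\,y_t,
\]
where
\[
y_0=\begin{pmatrix}f\\ z_0\end{pmatrix},\qquad
y_s=\Cu_{x_s}y_{s-1}+\begin{pmatrix}E_{x_s}\\D_{x_s}\end{pmatrix}A_{1:s-1}\pi .
\]
If $t\ge3$, then $\E\max_{x_{1:t}}|L(x_{1:t})|^{\nu/(t-2)}=\infty$. In particular, the limit is not Gaussian, and for the reduced estimator it has no mean.
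\end{theorem}

\begin{proof}
By Lemma \ref{lem:form} and induction, $v_s=(A_{1:s}\pi,0)+\eps y_s+o(\eps)$. This gives the limit. The moment claim takes two steps.

\emph{Step 1: $\Theta$ is often nearly singular.} Regard $G_\perp$ as a square matrix of order $n-S$. For the HKZ estimator, and whenever $d=n$, the least singular value of $\Theta$ is at most the distance from $G_\perp$ to the manifold of matrices of rank $r-1$. That manifold has codimension $(n-d+1)^2$.

For the reduced estimator with $d<n$, start from $G_\perp=\diag(\sigma_j)$ with $\sigma_1>\sigma_2>\dots>0$. Rotate the right singular vectors number $r$ and $r+1$ through an angle $\varphi$. Then $\Theta=\diag(\sigma_1,\dots,\sigma_{r-1},\sigma_r\cos\varphi)$. Near $\varphi=\pi/2$, the matrix $\Theta$ is a smooth function of $G_\perp$, and $\det\Theta$ has a nonzero derivative. So $\Theta$ is singular along a smooth hypersurface.

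In both cases, within a fixed ball centered at zero, the set $\{\|\Theta^{-1}\|\ge s\}$ has Lebesgue measure at least $cs^{-\nu}$ for large $s$. This set is invariant under orthogonal conjugation of $G_\perp$, so under Lebesgue measure on it, $\range U$ is uniformly distributed. If $\one\in\range M$ or $d=n$, then $\one\in\range\Pi$ always. Otherwise, $\|(I-\Pi)\one\|\ge c$ on at least half of the set. We obtain an event $\mathcal E$, depending only on $G_\Sigma$, on which $G_\Sigma$ is bounded, $\|\Theta^{-1}\|\ge1$, and one of these two alternatives holds, such that
\begin{equation}\label{eq:tail}
\Pr\big(\mathcal E,\ \|\Theta^{-1}\|\ge s\big)\ge cs^{-\nu}\qquad\text{for large }s.
\end{equation}

\emph{Step 2: the pole does not cancel.} Condition on $G_\Sigma\in\mathcal E$. Each $L(x_{1:t})$ is now a polynomial of degree at most $t$ in a Gaussian vector with fixed covariance. By compactness and homogeneity, its absolute moment of any order $\beta>0$ is at least a constant times the $\beta$th power of its largest coefficient. Since \eqref{eq:tail} gives $\E[\|\Theta^{-1}\|^\nu;\mathcal E]=\infty$, it suffices to find a coefficient of size $c\|\Theta^{-1}\|^{t-2}$. We do so on a plane through the conditional mean, spanned by two bounded directions.

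Choose unit vectors $\xi,\zeta$ with $\zeta^\top\Theta^{-1}\xi=\|\Theta^{-1}\|$. Let $u\in\R^n$ be a bounded vector, specified below, with $\one^\top u=0$ and $U^\top u=\xi$. For real $\theta,\theta'$, add
\[
\mu(x)\,u\,(\theta W\zeta+\theta'\mu)^\top
\]
to each slice $G_x$. This preserves $G_\Sigma$. Since $\mu^\top m_x=\mu(x)$ and $\pi^\top R^{-1}=\one^\top$, it adds to step $s$ of the recursion the term
\[
\mu(x_s)\begin{pmatrix}M^+u\\ \xi\end{pmatrix}\Big(\theta\,(0,\zeta^\top\Theta^{-1})\,y_{s-1}+\theta'P_{s-1}\Big).
\]
When the recursion is expanded, a factor $\theta'$ must precede every factor $\theta$.

If $\|(I-\Pi)\one\|\ge c$, let $u$ be $U\xi\pm\mu$ plus the multiple of $(I-\Pi)\one$ that makes $\one^\top u=0$. The coefficient of $\theta'\theta^{t-1}$ in $L$ is
\[
(\ell\xi\pm1)\,\|\Theta^{-1}\|^{t-1}\prod_{s\le t}\mu(x_s),
\]
and one of the signs gives $|\ell\xi\pm1|\ge1$.

If $\one\in\range\Pi$, let $u=U\xi-(\one^\top U\xi)\mu$. By \eqref{eq:constraint}, the row $(\one^\top,\ell)$ annihilates the term added at the last step. Using \eqref{eq:constraint} again, the coefficient of $\theta'\theta^{t-2}$ is
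\[
(e_{x_t}^\top\Pi u)\,\|\Theta^{-1}\|^{t-2}\prod_{s<t}\mu(x_s).
\]
As $\|\Pi u\|\ge1$, this is large enough for some $x_t$.
\end{proof}

\subsection{Error propagation at growing horizons}

A Taylor expansion cannot follow the recursion once the superfluous coordinates have grown. We use two lemmas on matrix products that are stable under small perturbations. The first says that the faster block of a triangular system dominates, uniformly in time.

\begin{lemma}\label{lem:dom}
Let $(x_t)$ be the output of any stationary HMM with positive transition and emission probabilities. Let
\[
Q_x=\begin{pmatrix}Q_x^{11}&Q_x^{12}\\0&Q_x^{22}\end{pmatrix}
\]
be invertible matrices whose only nontrivial invariant subspace is the first block. Suppose that $0<\gamma<\lambda(Q^{11})-\lambda(Q^{22})$. Let $Q_x^N\to Q_x$, with lower left blocks of size $O(\eps)$. For $w_0\neq0$, put $w_t=Q^N_{1:t}w_0$, and let $Y_t$ be the norm of the second block of $w_t/\|w_t\|$. Then there are $\beta\in(0,1]$ and $C$ such that, for all large $N$, all $w_0$ and all $t$,
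\[
\E Y_t^\beta\le C\big(e^{-\beta\gamma t}Y_0^\beta+\eps^\beta\big).
\]
The term $\eps^\beta$ may be dropped if $Q^N=Q$. Moreover, $\log(\|w_t\|/\|w_0\|)=\lambda(Q^{11})t+o_p(t)$ whenever $t=t_N\to\infty$.
\end{lemma}

\begin{lemma}\label{lem:anti}
Suppose that Lemma \ref{lem:generic}(a) holds. For every $\eta>0$ there are $k$ and $\delta>0$ such that
\[
\Pr\big(|\psi^\top\Gamma_{1:k}z|\le\delta\big)\le\eta
\]
for all unit vectors $\psi,z$ and all independent symbols $x_1,\dots,x_k$ that take each value with probability at least $\alpha$.
\end{lemma}

We can now describe the error at growing horizons. Write $\kappa^+=\max(\kappa,0)$.

\begin{theorem}\label{thm:main}
The following hold for almost every $G$.
\begin{enumerate}
\item[(i)] \emph{Stability.} If $\kappa<0$, then $\err_t=O_p(N^{-1/2})$, uniformly in $t\ge0$.
\item[(ii)] \emph{Growth.} If $t/\log N\to\tau\in[0,\infty)$ and $\kappa^+\tau<1/2$, then
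\[
\err_t+|\hat P_t/P_t-1|\le N^{\kappa^+\tau-1/2+o_p(1)}.
\]
If in addition $\kappa\tau>0$, then $\err_t=N^{\kappa\tau-1/2+o_p(1)}$.
\item[(iii)] \emph{Collapse.} If $\kappa>0$ and $t/\log N\to\tau\in(1/(2\kappa),\infty]$, then
\[
\frac1{\err_t}=O_p(1),\qquad \log\Big|\frac{\hat P_t}{P_t}\Big|=\kappa t-\frac12\log N+o_p(t).
\]
\end{enumerate}
\end{theorem}

Parts (i) and (iii) put no upper limit on $t$. Since $\kappa$ has a positive density, averaging over $G$ and passing to subsequences gives the following.

\begin{corollary}\label{cor:iff}
Over both training and test data, $\err_{t_N}\to0$ in probability if and only if $t_N=o(\log N)$. The same condition is necessary and sufficient for $\hat P_{t_N}/P_{t_N}\to1$ in probability. If $t_N/\log N\to\tau\in(0,\infty]$, then
\[
\lim_{\delta\downarrow0}\liminf_{N}\Pr(\err_{t_N}>\delta)
=\lim_{\delta\downarrow0}\limsup_{N}\Pr(\err_{t_N}>\delta)
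=\Pr\Big(\kappa>\frac1{2\tau}\Big)\in(0,1).
\]
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first relate the forecast error to the state. Both denominators in \eqref{eq:forecasts} equal $\one^\top a_t+O(\eps\|a_t\|+\eps\|z_t\|)$. Hence, for any scalar $s\neq0$,
\begin{equation}\label{eq:upper}
\err_t\le C\big(\|a_t/s-b_t\|+\eps+\eps\|z_t\|/|s|\big),
\end{equation}
provided that the bracket is smaller than a fixed constant.

In the other direction, Lemmas \ref{lem:form} and \ref{lem:generic}(c) show that the forecast is a multiple of a vector that has norm $O(\|v_t\|)$ and lies at distance at least $c\eps\|z_t\|-C\eps\|a_t\|$ from $\range M$. This bounds from below the angle between the forecast and $\range M$. Since $p_t\in\range M$ and $\|p_t\|\ge n^{-1/2}$,
\begin{equation}\label{eq:lower}
\err_t\ge c\,\frac{\eps\|z_t\|}{\|a_t\|+\eps\|z_t\|}-C\eps .
\end{equation}

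\emph{Step 1: the upper bound in (ii).} For $t=O(\log N)$ we claim that
\begin{equation}\label{eq:sub}
\|\Gamma^N_{s+1:u}\|\le N^{o_p(1)}e^{\kappa(u-s)}P_u/P_s\qquad\text{simultaneously for }0\le s\le u\le t.
\end{equation}
To see this, cut time into consecutive blocks of a fixed length $k$. Bound the product by the norms of its complete blocks, times a constant for the two incomplete ones. The outputs are mixing, so the ergodic theorem applies to the blocks. The partial sums of the logarithms of the block norms are therefore linear, with slope $k^{-1}\E\log\|\Gamma_{1:k}\|$ per symbol, up to a uniform error $o_p(\log N)$. The slope tends to $\lambda(\Gamma)$ as $k\to\infty$. By the Shannon--McMillan--Breiman theorem, $\log P_u=-Hu+o_p(\log N)$ uniformly in $u\le t$. This proves \eqref{eq:sub}.

Positivity gives $\|A_{s+1:u}\|\le CP_u/P_s$ and $P_{s-1}\le P_s/\alpha$. Suppose that $\|a_s/P_s-b_s\|\le1$ for all $s<u$. Iterating the second equation of \eqref{eq:rec} and then the first, we obtain
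\[
\max_{s\le u}\frac{\|z_s\|}{P_s}\le N^{o_p(1)}e^{\kappa^+t},\qquad
\Big\|\frac{a_u}{P_u}-b_u\Big\|\le\eps N^{o_p(1)}e^{\kappa^+t}.
\]
The $o_p(1)$ terms do not depend on $u$, and the last bound tends to zero. By induction, both bounds hold up to $u=t$ with probability tending to one. The likelihood bound follows from Lemma \ref{lem:form}, and the forecast bound from \eqref{eq:upper}.

\emph{Step 2: the lower bounds on $\err_t$.} Let $0<\gamma<\kappa$ and $t\to\infty$. Apply Lemma \ref{lem:dom} to $w_t=(z_t,a_t)$. The limiting family is $\Cl$ with its blocks interchanged, and Lemma \ref{lem:generic}(b) supplies the hypothesis. We get
\begin{equation}\label{eq:ratio}
\|a_t\|/\|z_t\|=O_p(e^{-\gamma t}+\eps),\qquad \log\|z_t\|=\lambda(\Gamma)t+o_p(t).
\end{equation}
Insert this in \eqref{eq:lower}. Letting $\gamma\uparrow\kappa$ completes (ii). Choosing $\gamma$ with $\gamma\tau>1/2$ gives the first claim of (iii).

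\emph{Step 3: the likelihood in (iii).} By \eqref{eq:ratio}, $\log\|v_t\|=\log\eps+\lambda(\Gamma)t+o_p(t)$. Also $\log P_t=-Ht+o_p(t)$ and $|\hat P_t|\le C\|v_t\|$. It remains to show that $\|v_t\|/|\hat P_t|=O_p(1)$.

Fix $\eta>0$, and take $k,\delta$ from Lemma \ref{lem:anti}. Let $k'$ be a constant to be chosen, and put $s=t-k-k'$. By Lemma \ref{lem:dom} there is a $B$, independent of $k'$, such that $\|v_s\|\le B\eps\|z_s\|$ with probability at least $1-\eta$ for large $N$. Write
\[
(\phi^\top,\psi^\top)=(\one^\top,\ell)\,\Cu_{t-k'+1:t}.
\]
The vector $(\psi,\phi)$ evolves under the transposed family, driven by the reversed outputs. The reversed process is again a positive stationary HMM, and the exponents of the two blocks are unchanged. The invariant subspaces of the transposed family are the annihilators of those of $\Cu$. So Lemma \ref{lem:dom} applies, and $\|\phi\|/\|\psi\|\to0$ in probability as $k'\to\infty$.

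Condition on the hidden path and on all outputs except $x_{s+1:s+k}$. This fixes $\psi$ and $z_s$, and leaves those $k$ outputs independent. By Lemma \ref{lem:anti}, with probability at least $1-2\eta$,
\[
\big|(\one^\top,\ell)\,\Cu_{s+1:t}v_s\big|\ge\big(\delta\|\psi\|/B-C_k\|\phi\|\big)\|v_s\|.
\]
Fix $k'$ so that the second term in the bracket is at most half of the first with probability at least $1-\eta$. By invertibility, the right side is then at least $c\|v_s\|$, with $c$ independent of $N$. Replacing the finitely many limiting factors by their estimates changes the left side by $o(\|v_s\|)$. Finally, $\|v_t\|\le C\|v_s\|$. Thus $|\hat P_t|\ge c\|v_t\|$ with probability at least $1-3\eta$, which completes (iii).

\emph{Step 4: part (i).} Apply Lemma \ref{lem:dom} to $v_t$, with limiting family $\Cu$. Here $Y_u=\eps\|z_u\|/\|v_u\|$ and $Y_0=O(\eps)$, so $\E Y_u^\beta\le C\eps^\beta$ for all $u$. For $B\geq1$, a union bound shows that with probability at least $1-CB^{-\beta}$,
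\[
Y_{t-j}\le B\eps(1+j)^{2/\beta}\qquad\text{for all }0\le j\le t.
\]
Put $J=\lceil\log^2N\rceil$. On this event, during the last $J$ steps,
\begin{equation}\label{eq:pert}
a_{u+1}=A_{x_{u+1}}a_u+O\big((\eps+Y_u)\|a_u\|\big),
\end{equation}
and $\eps+Y_u\to0$ uniformly.

Let $\mathcal K$ be the set of $a$ such that all entries of $a/(\one^\top a)$ are at least $\alpha/2$. Positive matrices contract Hilbert's projective metric $d_H$ by a factor $\theta<1$ \citep{birkhoff}. On normalized vectors of $\mathcal K$, this metric is comparable to the Euclidean one. So under \eqref{eq:pert}, $a_u\in\mathcal K$ implies $a_{u+1}\in\mathcal K$ and
\begin{equation}\label{eq:hilbert}
d_H(a_{u+1},b_{u+1})\le\theta\,d_H(a_u,b_u)+C(\eps+Y_u).
\end{equation}
If $t\le J$, we iterate this from $a_0=\pi+O(\eps)$ and apply \eqref{eq:upper}.

If $t>J$, we must first show that $a_u$ enters $\mathcal K$. For any $a\neq0$ and any $k$,
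\[
\sum_{x_{1:k}}|\one^\top A_{1:k}a|\ge\|Ma\|_1\ge c\|a\|,\qquad \sum_{x_{1:k}}\one^\top A_{1:k}\one=S.
\]
Some word of length $k$, depending on $a$, therefore satisfies $|\one^\top A_{1:k}a|\ge c\|a\|\,\one^\top A_{1:k}\one$. The normalized columns of $A_{1:k}$ have entries at least $\alpha$ and differ from each other by $O(\theta^k)$. So for a large fixed $k$, this word sends $a$ to a vector whose normalized entries are at least $3\alpha/4$. For large $N$, it then sends $a$ into $\mathcal K$ under \eqref{eq:pert} as well.

Given the past, each block of $k$ outputs spells the word required by the current $a_u$ with probability at least $\alpha^k$. With probability tending to one, uniformly in $t$, this happens between times $t-J$ and $t-J/2$. Then \eqref{eq:hilbert} gives $d_H(a_t,b_t)\le C\theta^{J/2}+CB\eps$, and \eqref{eq:upper} finishes the proof.
\end{proof}

\subsection{The probability of collapse}

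The limiting probability of eventual collapse is $\Pr(\kappa>0)$. For emission distributions that are spread over the alphabet, it approaches one exponentially fast in the number of superfluous dimensions.

\begin{theorem}\label{thm:prob}
Consider the HKZ estimator.
\begin{enumerate}
\item[(a)] If every entry of $M$ lies in $[1/(\Lambda n),\Lambda/n]$, then for an absolute constant $C_0$,
\[
\Pr\Big(\kappa\ge\tfrac12\log r-4\log\Lambda-C_0\Big)\ge1-2e^{-r/2}.
\]
\item[(b)] Let the outputs be independent and uniform, so that $S=1$. If $n=d=2$, then $\Pr(\kappa>0)=2-\sqrt2$. If $r$ is fixed and $n\to\infty$, then
\[
\kappa\xrightarrow{p}\tfrac12\big(\Psi(r/2)-\log2\big),
\]
where $\Psi$ is the digamma function. This limit is positive exactly when $r\ge5$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $G=Z-(\sum Z)K$, where $Z$ has independent centered Gaussian entries whose variances are the entries of $K$. By \eqref{eq:pop}, multiples of $K$ do not affect $\Gamma$, so we may compute with $Z$.

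(a) A matrix of order $r$ has norm at least the $r$th root of its absolute determinant. Hence
\[
\kappa\ge H+\frac1r\sum_x\mu(x)\log|\det(U^\top Z_xW)|-\log\|Z_\Sigma\|.
\]
We have $H\ge\log(n/\Lambda)$. The entries of $Z_\Sigma$ are independent with variance at most $(\Lambda/n)^2$. So $\E\|Z_\Sigma\|\le2\Lambda/\sqrt n$, and Gaussian concentration gives $\|Z_\Sigma\|\le3\Lambda/\sqrt n$ with probability at least $1-e^{-n/2}$ \citep{davidson}.

The entries of $Z$ have variance at least $\sigma^2=(\Lambda n)^{-3}$. We can therefore write
\[
Z_x=Z_x'+\sigma(I-\one\one^\top/n)X_x,
\]
with standard Gaussian matrices $X_x$ independent of $Z'$. The second term does not contribute to $Z_\Sigma$, so $U$ and $W$ depend on $Z'$ only. Given $Z'$, the matrix $U^\top Z_xW$ is a fixed matrix plus $\sigma B$ times a standard Gaussian matrix of order $r$, where
\[
(\det B)^2=1-\frac{\|U^\top\one\|^2}{n}\ge\frac{\|\Pi_0\one\|^2}{n}\ge\frac1{n\|\mu\|^2}\ge\frac1\Lambda .
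\]
The absolute determinant of a shifted standard Gaussian matrix is the product of the distances from each row to the span of the preceding rows. Conditionally on those rows, the distances stochastically dominate $\chi_r,\dots,\chi_1$. As $\E\chi_j^{-1/2}\le Cj^{-1/4}$,
\[
\E|\det(U^\top Z_xW)|^{-1/2}\le\Big(\frac{C\sqrt\Lambda}{\sigma\sqrt r}\Big)^{r/2}.
\]
By the arithmetic--geometric mean inequality and Markov's inequality, with probability at least $1-e^{-r/2}$,
\[
\frac1r\sum_x\mu(x)\log|\det(U^\top Z_xW)|\ge\log\frac{\sigma\sqrt r}{eC\sqrt\Lambda}.
\]
Adding the three bounds proves (a), since the powers of $n$ cancel.

(b) Now $U^\top\one=0$ and the entries of $Z$ have variance $n^{-3}$. So $U^\top Z_xW=n^{-3/2}X_x$, where the $X_x$ are independent standard Gaussian matrices of order $r$, independent of $\Theta$.

If $n=2$, then $\Theta=|X_0|/2$ for another standard normal variable $X_0$, and
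\[
\kappa=\tfrac12\log\big(2|X_1X_2|/X_0^2\big).
\]
Write $2X_1X_2=X_+^2-X_-^2$ with $X_\pm=(X_1\pm X_2)/\sqrt2$. Then $\Pr(\kappa>0)=2\Pr(X_+^2>X_-^2+X_0^2)$. A coordinate of a uniform point on the unit sphere of $\R^3$ is uniform on $[-1,1]$, so this equals $2(1-1/\sqrt2)$.

As $n\to\infty$, the $r$ largest singular values of a standard Gaussian matrix of order $n-1$ are $(2+o_p(1))\sqrt n$. Hence $n\Gamma_x=X_x(I/2+o_p(1))$, with the same second factor for all $x$. The variable $|\log\|X_x\||+|\log\|X_x^{-1}\||$ is integrable. By the uniform law of large numbers, uniformly over unit vectors $v$,
\[
\frac1n\sum_x\log\|n\Gamma_xv\|\xrightarrow{p}\E\log(\chi_r/2)=\tfrac12\big(\Psi(r/2)-\log2\big).
\]
This is the exponent computed by \citet{newman} for products of Gaussian matrices. The left side is the conditional mean of one increment of the logarithmic norm under $n\Gamma$. By the martingale law of large numbers, $\kappa=\lambda(n\Gamma)$ lies between its infimum and its supremum over $v$. Finally, $\Psi(2)=0.422\ldots<\log2<\Psi(5/2)=0.703\ldots$.
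\end{proof}

\subsection{Low signal-to-noise ratio}

Knowing the true number of states does not prevent collapse when the signal is weak. In the next statement the model varies with $N$, and the dimension is chosen correctly.

\begin{corollary}\label{cor:weak}
Fix a stationary chain on $d\ge2$ states with a positive, invertible transition matrix. Let the emission matrix be $\bar m\one^\top+\delta_NB$. Here $\bar m$ is a positive probability vector, $B$ has rank $d-1$, $\one^\top B=0$, $B\pi=0$, and $0<\delta_N=O(N^{-1/4})$. Run SHMM with dimension $d$. Then for every $\tau>0$, the error at time $\lfloor\tau\log N\rfloor$ does not tend to zero in probability.
\end{corollary}

These models satisfy the positivity and rank conditions for all large $N$. Even the constant forecast $\bar m$ has error $O(\delta_N)$.

\begin{proof}
Since $B\pi=0$, the law of a triple is $\bar m^{\otimes3}+O(\delta_N^2)$. Along a subsequence, $\sqrt N(\hat K-\bar m^{\otimes3})$ therefore converges in law to a translate of the Gaussian limit for the one-state model $\bar m$. The translate is equivalent to Lebesgue measure on $\mathcal G$, so $\kappa>1/(2\tau)$ still has positive probability. The test sequence is within $O(\delta_N\log N)$ in total variation of the one-state model, and the true forecasts differ by $O(\delta_N)$. Now apply Theorem \ref{thm:main}(iii) with $S=1$.
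\end{proof}

\section{Ridge-Regularized SHMM}\label{sec:ridge}

\subsection{Motivation for regularizing the operators}

Clipping the output does not undo a collapse. The second forecast in \eqref{eq:forecasts} sums to one, so projecting it onto the probability simplex either leaves it unchanged or moves it to the boundary. Its error afterward is at least $\min(\err_t,\alpha)$.

The instability comes from dividing by singular values of order $N^{-1/2}$. A ridge penalty acts on that division directly, and is common in regression-based versions of spectral learning \citep{hefny}. Our theory gives the exact amount that is needed.

\subsection{The regularization threshold}

For the HKZ estimator, $(\hat U^\top\hat\Sigma\hat W)^{-1}=\diag(1/\hat\sigma_j)$, where the $\hat\sigma_j$ are the singular values of $\hat\Sigma$. The ridge estimator replaces this matrix by $\diag\big(\hat\sigma_j/(\hat\sigma_j^2+\rho_N)\big)$.

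\begin{theorem}\label{thm:ridge}
Let $0\le\rho_N\to0$. The ridge forecasts are consistent along every sequence of horizons if and only if $N\rho_N\to\infty$. In that case
\[
\sup_{t\ge0}\ \max_{x_{1:t}}\ \err_t=O_p(N^{-1/2}+\rho_N).
\]
\end{theorem}

\begin{proof}
The penalty changes the inverse by $O(\rho_N)$ on the first $S$ singular directions. In Lemma \ref{lem:form}, it therefore adds $O(\rho_N)$ to the upper left block of $\hat C_x$ and to the first block of $\hat c_\infty$, and leaves the limit $D_x$ unchanged. On the remaining directions, it multiplies $F_x^N$, $\Gamma_x^N$ and $\ell^N$ on the right by $\Theta_N^2(\Theta_N^2+N\rho_NI)^{-1}$, where $\Theta_N=\sqrt N\diag(\hat\sigma_{S+1},\dots,\hat\sigma_d)\to\Theta$.

Suppose that $N\rho_N\to\infty$. Then $\Gamma_x^N\to0$, while $\|A_xa\|\ge c\|a\|$. By \eqref{eq:rec}, for a large constant $B$ and all large $N$, the set $\{a\in\mathcal K,\ \|z\|\le B\|a\|\}$ contains the initial state and is preserved by every symbol. On this set, \eqref{eq:hilbert} holds with error term $C(\eps+\rho_N)$, and \eqref{eq:upper} holds with an extra term $C\rho_N$. The uniform bound follows.

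Otherwise, $N\rho_N\to\rho<\infty$ along a subsequence. Then the expansions of Lemma \ref{lem:form} hold with $\Theta^{-1}$ replaced by $\Theta(\Theta^2+\rho I)^{-1}$. The assertions of Lemma \ref{lem:generic} about $\kappa$, $\Gamma$, $\Cl$ and $\Omega$ use only that this factor is an invertible function of $G_\Sigma$. They are all that Step 2 of the proof of Theorem \ref{thm:main} requires. So the forecast at time $\lfloor\log N\rfloor$ is inconsistent.
\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{Accuracy at a fixed horizon does not certify a spectral model.} An overspecified estimator is $\sqrt N$-consistent on sequences of any fixed length, whatever the sign of $\kappa$. Its error reaches constant order only after a number of steps proportional to $\log N$. When $d$ is tuned empirically, validation sequences should be as long as those on which the recursion will be run.

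\paragraph{The rank need not be known.} By Theorem \ref{thm:ridge}, a penalty with $N^{-1}\ll\rho_N=O(N^{-1/2})$ gives forecast error $O_p(N^{-1/2})$ at all times, even with $d=n$. The constant depends on the model, so this guarantee is not uniform over nearly singular models.

\paragraph{The results concern discrete outputs and independent triples.} This is the setting of the theorems of \citet{hkz} and \citet{marodu}. We have not treated continuous outputs, training from a single trajectory, or the projected SHMM of \citet{marodu}, which feeds its projection back into the recursion. Corollary \ref{cor:weak} gives a mechanism for instability at low signal-to-noise ratio, but it is not an analysis of their Gaussian experiments.

\newpage
\appendix
\begin{center}
{\large\bf SUPPLEMENTAL MATERIALS}
\end{center}

\section{Proof for Lemma \ref{lem:form}}

The map $G\mapsto G_\perp$ takes $\mathcal G$ onto all operators on $(\range M)^\perp$, because adding a multiple of $K$ adjusts the total without changing $G_\perp$. So for almost every $G$, this operator has distinct, nonzero singular values. For the HKZ estimator, $\Theta$ is the diagonal matrix of the first $r$ of them. For the reduced estimator it is that matrix times $V^\top U$, where $V$ holds the right singular vectors. Under a standard Gaussian law, $\range U$ and $\range V$ are independent and uniform. Hence $\Theta$ is invertible almost everywhere in both cases.

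We use the standard expansion for vanishing singular values \citep[cf.][]{eaton}. The projections $\Pi_L,\Pi_R$ onto the last $n-S$ left and right singular vectors of $\hat\Sigma$ equal $I-\Pi_0+O(\eps)$. Therefore
\[
\eps^{-1}\Pi_L\hat\Sigma\Pi_R=\Pi_LG^N_\Sigma\Pi_R+O(\eps)\to G_\perp .
\]
With suitable signs, the last $r$ columns of $\hat U$ and $\hat W$ converge to $U$ and $W$, and their inner products with the columns of $M$ are $O(\eps)$. Put $\hat\Pi=\hat U\hat U^\top$. The discarded singular values are $O(\eps)$, so $(I-\hat\Pi)\hat\Sigma M^{+\top}=O(\eps^2)$. By \eqref{eq:pop},
\begin{equation}\label{eq:proj}
(I-\hat\Pi)M=-\eps(I-\Pi)G_\Sigma M^{+\top}R^{-1}+o(\eps).
\end{equation}
Thus $K(\hat m_x)=MA_x^NRM^\top$, where $\eps^{-1}(A_x^N-A_x)$ converges to a function of $G_\Sigma$. For the HKZ estimator, $A^N_x=A_x$.

Replacing $\hat U,\hat W$ by other bases of their column spaces changes the estimated model by a similarity. Choose bases $U_1,W_1$ for the spans of the first $S$ columns such that $U_1^\top M=W_1^\top M=I$. Both converge to $M^{+\top}$. Add $O(\eps)$ combinations of these to the last $r$ columns, obtaining $U_2\to U$ and $W_2\to W$ with $U_2^\top\hat\Sigma W_1=0$ and $U_1^\top\hat\Sigma W_2=0$. These two equations read
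\[
U_2^\top MR=-\eps U_2^\top G_\Sigma^NW_1,\qquad RM^\top W_2=-\eps U_1^\top G_\Sigma^NW_2 .
\]
The projected bigram matrix is now block diagonal, with blocks $R+\eps U_1^\top G^N_\Sigma W_1$ and $\eps(\Theta+o(1))$. Also,
\begin{align*}
U_1^\top\hat K(\hat m_x)W_1&=A_x^NR+\eps M^+G(m_x)M^{+\top}+o(\eps),\\
U_1^\top\hat K(\hat m_x)W_2&=\eps\big(M^+G(m_x)-A_xM^+G_\Sigma\big)W+o(\eps),\\
U_2^\top\hat K(\hat m_x)W_1&=\eps U^\top\big(G(m_x)M^{+\top}-G_\Sigma M^{+\top}R^{-1}A_xR\big)+o(\eps),\\
U_2^\top\hat K(\hat m_x)W_2&=\eps U^\top G(m_x)W+o(\eps).
\end{align*}
Multiplying by the inverse gives $\hat C_x$. The expansions of $\hat c_1$ and $\hat c_\infty$ follow from $\hat\mu=M\pi+\eps(G_\Sigma^N)^\top\one$ and $\pi^\top R^{-1}=\one^\top$. In particular, $\hat\mu^\top W_2=\eps\one^\top(I-\Pi_0)G_\Sigma W+o(\eps)$, which gives $\ell$.

Put $\bar\ell=M^{+\top}\one+U\ell^\top$. Since $\one^\top A_x=e_x^\top M$,
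\begin{equation}\label{eq:omega}
\one^\top F_x+\ell\Gamma_x=\big(\bar\ell^\top G(m_x)-m_x^\top\Pi_0G_\Sigma\big)W\Theta^{-1}.
\end{equation}
If $\bar\ell=\one$, the right side is $m_x^\top G_\perp W\Theta^{-1}$, which equals $e_x^\top U$ for both estimators. If $\one\in\range\Pi$, then $(I-\Pi_0)\one=UU^\top\one$, so $\ell=\one^\top U$ and $\bar\ell=\one$. This proves \eqref{eq:constraint}.

The second forecast is proportional to the vector with entries $\hat c_\infty^\top\hat C_xv_t$, which has the stated form. The first is proportional to $\Xi v_t$, where $\Xi=U'(U'^\top U')^{-1}$ and $U'=[U_1,U_2]$. Here $\Xi\to[M,U]$. The identity $\Xi U'^\top M=\hat\Pi M$, together with \eqref{eq:proj} and $U_2^\top M=O(\eps)$, shows that the first block of $\Xi$ is $M+O(\eps)$. \qed

\section{Proof for Lemma \ref{lem:generic}}

Condition on $G_\Sigma$, which fixes $U,W,\Theta,\ell$ and the $m_x$. The linear map $m\mapsto G(m)$ then has a positive density on the affine space defined by $\one^\top G(m)=m^\top G_\Sigma$. Since $\one\notin\range U$, this constraint places no restriction on $m\mapsto U^\top G(m)$. Each $m_x$ is nonzero, and together they span a space of dimension at least $d\ge2$. Label the symbols so that $m_1,m_2$ are linearly independent. Then $(\Gamma_1,\Gamma_2,D_1,D_2)$ has a density, and every $\Gamma_x$ is almost surely invertible.

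\emph{The law of $\kappa$.} The family $(\Gamma_x)$ has a positive density on a linear space, and $\lambda(s\Gamma)=\lambda(\Gamma)+\log s$ for $s>0$. Given the direction of the family, its norm has a positive density on $(0,\infty)$. So $\kappa$ has a positive density on $\R$.

\emph{Part (a).} Put $\Delta=\Gamma_2\Gamma_1^{-1}$. Almost surely every positive power of $\Delta$ has distinct eigenvalues. Then $\Delta$ is a polynomial in each such power, and it has finitely many invariant subspaces. The pair $(\Delta,\Gamma_1)$ has a density. So almost surely $\Gamma_1$ maps no nontrivial $\Delta$-invariant subspace onto a $\Delta$-invariant subspace.

Let $\mathcal O_0=\{Z\}$ and $\mathcal O_{j+1}=\Gamma_1^{-1}\mathcal O_j\cup\Gamma_2^{-1}\mathcal O_j$. The sizes of these sets do not decrease. If $|\mathcal O_{j+1}|=|\mathcal O_j|$, then $\Delta$ permutes $\mathcal O_j$. Every member is then invariant under a power of $\Delta$, hence under $\Delta$. If this happened for two consecutive values of $j$, some $Z'\in\mathcal O_j$ and $\Gamma_1^{-1}Z'$ would both be $\Delta$-invariant, which was excluded. Hence $|\mathcal O_{2j}|>j$. In particular, $\Gamma$ has no nontrivial invariant subspace.

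\emph{Part (b).} The family $A$ has no nontrivial invariant subspace either. Indeed, let $Z\neq0$ be invariant. If $Z\subset\one^\perp$, then $e_x^\top Ma=\one^\top A_xa=0$ for all $a\in Z$ and all $x$, contradicting the rank of $M$. Otherwise, iterating $\bT=\sum_xA_x$ shows that $\pi\in Z$. Then $Z$ contains the vectors $A_x\pi=RM^\top e_x$, which span $\R^S$.

It follows that any further nontrivial invariant subspace of $\Cl$ or $\Cu$ is the graph of a linear map $\Phi$ from one block to the other. For $\Cl$, this requires $D_x=\Phi A_x-\Gamma_x\Phi$. Given $\Gamma_1,\Gamma_2$, that confines $(D_1,D_2)$ to a subspace of dimension at most $Sr$ in a space of dimension $2Sr$, an event of probability zero.

For $\Cu$, put $X_x=\binom{F_x}{\Gamma_x}$. The requirement is
\begin{equation}\label{eq:split}
(I,\,-\Phi)X_x=-A_x\Phi\qquad\text{for all }x.
\end{equation}
If $\one\notin\range\Pi$, then $(X_1,X_2)$ has a density. If $\one\in\range\Pi$, it has a density on the affine space $(\one^\top,\ell)X_x=e_x^\top U$ given by \eqref{eq:constraint}.

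In the second case, no $\Phi$ with $\one^\top\Phi=-\ell$ can solve \eqref{eq:split}. Multiplying the equation by $\one^\top$ would give $U=-M\Phi$, although $U^\top M=0$. For every other $\Phi$, the rows of $(I,-\Phi)$ and $(\one^\top,\ell)$ are linearly independent.

In either case, each remaining $\Phi$ imposes $2Sr$ independent affine conditions on $(X_1,X_2)$. Since $\Phi$ has only $Sr$ entries, the solutions form a semialgebraic set of positive codimension, which has probability zero.

\emph{Part (c).} This is clear when $\Omega=U$, which covers the first forecast and the case $\bar\ell=\one$. Otherwise $\bar\ell$ and $\one$ are linearly independent, because $M^\top\bar\ell=M^\top\one\neq0$. By \eqref{eq:omega}, $\Omega$ then has a density on the $n\times r$ matrices whose columns lie in the span of the $m_x$. That span contains $\range M$ and has dimension at least $d$. So $[M,\Omega]$ has rank $d$ almost surely. \qed

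\section{Proof for Lemma \ref{lem:dom}}

Let $d$ be the order of $Q_x$, and put $\lambda_i=\lambda(Q^{ii})$. The top exponent of a block triangular product is the larger of the exponents of its diagonal blocks, so $\lambda(Q)=\lambda_1$. By the multiplicative ergodic theorem \citep{ruelle}, $(Q_{1:k}^\top Q_{1:k})^{1/2k}$ converges almost surely to a matrix with top eigenvalue $e^{\lambda_1}$. The orthogonal complement $\mathcal V$ of its top eigenspace consists of the vectors that grow at a smaller rate. Almost surely $\mathcal V$ does not contain the first block.

\emph{Every fixed vector grows at the top rate.} Let $u\neq0$. The vectors $Q_{1:j}u$, over all words of lengths $1\le j\le d$, span a nonzero invariant subspace. That subspace contains the first block, so almost surely one of these finitely many vectors lies outside $\mathcal V$. Hence, for the chain started at state $1$, some fixed one of them lies outside $\mathcal V$ with probability at least $c$.

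From any initial state, the chain emits the corresponding word and then moves to state $1$ with probability at least $c$. So $\Pr(u\in\mathcal V)\le1-c^2$, uniformly in $u$ and in the initial law. Applying this to $Q_{1:t}u$ gives $\Pr(u\in\mathcal V\mid x_{1:t})\le1-c^2$ for all $t$. By L\'evy's zero--one law, $u\notin\mathcal V$ almost surely.

If unit vectors $u_k$ converge to $u\notin\mathcal V$, their projections on the leading singular spaces of $Q_{1:k}$ stay bounded below. Thus $k^{-1}\log\|Q_{1:k}u_k\|\to\lambda_1$ almost surely. Bounded convergence and compactness give
\begin{equation}\label{eq:unif}
k^{-1}\E\log\|Q_{1:k}u\|\to\lambda_1,\quad\text{uniformly over unit $u$ and initial laws.}
\end{equation}

\emph{The moment bound.} Fix a large $k$. Let $\tilde Q$ be the product of the lower right blocks of $Q^N$ over times $t+1,\dots,t+k$. Then
\[
Y_{t+k}\le\xi_tY_t+C_k\eps,\qquad \xi_t=\|\tilde Q\|\,\|w_t\|/\|w_{t+k}\|.
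\]
The variable $\log\xi_t$ is bounded by a constant depending on $k$. By \eqref{eq:unif}, for $k$ and then $N$ large, its conditional mean given $x_{1:t}$ is at most $-k\gamma'$ for some $\gamma'>\gamma$. So for small $\beta>0$ we have $\E[\xi_t^\beta\mid x_{1:t}]\le e^{-\beta\gamma k}$, and
\[
\E Y_{t+k}^\beta\le e^{-\beta\gamma k}\,\E Y_t^\beta+(C_k\eps)^\beta .
\]
Iterate this, and use $Y_{t+j}\le C_k(Y_t+\eps)$ for $j<k$. If $Q^N=Q$, the terms in $\eps$ are absent.

\emph{The norm.} The increments of $\log\|w_t\|$ over blocks of length $k$ are bounded. For any $\eta>0$, by \eqref{eq:unif}, their conditional means are within $\eta k$ of $\lambda_1k$ once $k$ and then $N$ are large. Their centered sum is a martingale with variance $O(t)$. This proves the last claim. \qed

\section{Proof for Lemma \ref{lem:anti}}

Let $q_j(k)$ be the supremum of $\Pr(\Gamma_{1:k}z\in Z)$ over $z\neq0$, subspaces $Z$ of dimension at most $j$, and admissible laws of the symbols. It is nonincreasing in $k$, and $q_0=0$. We show by induction that $q_j(k)\to0$ for $j<r$.

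Fix $m$ and a subspace $Z$ of dimension $j$. By Lemma \ref{lem:generic}(a), there are $m$ words of length $2m$ under which $Z$ has distinct preimages $Z_1,\dots,Z_m$. Their pairwise intersections have dimension less than $j$. For large $k$, Bonferroni's inequality gives
\[
\sum_i\Pr(\Gamma_{1:k}z\in Z_i)\le1+m^2q_{j-1}(k)\le2 .
\]
One of these probabilities is at most $2/m$, and the corresponding word follows with probability at least $\alpha^{2m}$. Hence
\[
q_j(k+2m)\le q_j(k)-\alpha^{2m}\big(q_j(k)-2/m\big)^+ .
\]
So $\lim_kq_j(k)\le2/m$ for every $m$, which completes the induction.

Choose $k$ with $q_{r-1}(k)<\eta$. If no $\delta$ worked, take counterexamples with $\delta\to0$. Along a subsequence, the vectors and the laws converge, and the finite set of offending words is constant. In the limit, $\Pr(\psi^\top\Gamma_{1:k}z=0)\ge\eta$, a contradiction. \qed

\end{document}
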